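# Heavy Tails in Online Federated Learning: A Worst-Case Two-Thirds Law for Partial Sharing With Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Partial-sharing online federated learning (PSO-Fed) can lower the mean-square error caused by Gaussian model poisoning. We study how far beyond the second moment this resilience extends. We consider linear regression with uniformly random entry selection and client scheduling, and with independent inputs bounded so that no local update is expansive. Under full sharing, the steady-state error then has moments of all orders. Suppose instead that at most half of the entries are shared and that $m$ of $K$ clients are scheduled per iteration. We prove that all moments of order below $cm^{2/3}$ are finite. For $2\le m\le K/2$, we construct inputs for which all moments of order above $CK^{2/3}$ are infinite. Both constants are absolute, so the worst-case tail index is $\Theta(m^{2/3})$ at any fixed participation ratio of at most one half. For $m=1$, the infimum of the tail index is exactly $2$.

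**Index Terms**—Online federated learning, partial sharing, model poisoning, tail index, random scheduling.

## I. Introduction

Federated learning (FL) trains a common model on data that stay with the clients. Exchanging the model is often its main cost. PSO-Fed [2], which builds on partial diffusion [3] and has an asynchronous extension [4], reduces this cost by exchanging only $M$ of the $D$ model entries with each scheduled client.

Lari, Arablouei, Gogineni, and Werner [1] analyzed PSO-Fed when Byzantine clients intermittently add Gaussian noise to their uploads. They derived its steady-state mean-square error and found that partial sharing attenuates the attack. This attenuation has since been used in federated conformal prediction [5]. The underlying convergence results concern the first two moments, which say little about rare, large errors.

Random linear recursions can have heavy tails [6]. This is known for stochastic gradient descent on least squares, both centralized [7] and decentralized [8], when the inputs are unbounded. Durmus et al. [9] give a bounded example in which some updates are expansive. Their moment bounds, like those for federated linear stochastic approximation in [10], require a stepsize restriction that depends on the order of the moment. It is also classical that recombining entries of different iterates can destroy convergence [11]. To our knowledge, it is not known how many moments survive random partial sharing when every local update is nonexpansive.

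In this paper, we address this question for independent bounded inputs and uniformly random selection and scheduling (A1–A3 below). Let $\alpha$ be the supremum of the orders of the finite moments of the server's steady-state error. Full sharing gives $\alpha=\infty$. Our contributions are as follows.

- For $M\le D/2$, we prove $\alpha\ge\max\{2,cm^{2/3}\}$. The constant does not depend on the network size, dimension, stepsize, or input conditioning (Theorem 1).
- For $M\le D/2$ and $2\le m\le K/2$, we construct inputs with $\alpha\le CK^{2/3}$. Hence the exponent $2/3$ cannot be improved (Theorem 2).
- If also $D\ge3$, then $\alpha<\infty$ at every admissible stepsize whenever each client's input support contains a neighborhood of the origin (Corollary 1).
- For $m=1$ and $M<D$, white inputs bring $\alpha$ arbitrarily close to $2$ near the stepsize limit, even though partial sharing lowers the attack-induced mean-square deviation (Theorem 3).

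Section II describes the model. Section III establishes the guarantee, and Section IV presents the examples. Sections V and VI discuss the results and conclude. The longer calculations are in the appendices.

## II. Problem Formulation

### A. System Model

A server communicates with $K\ge2$ clients. At iteration $n$, client $k$ observes $\mathbf x_{k,n}\in\mathbb R^D$ and
$$y_{k,n}=\mathbf x_{k,n}^\top\mathbf w^\star+\nu_{k,n}.$$

### B. PSO-Fed

The server schedules a set $\mathcal S_n$ of $m$ clients, and $a_{k,n}$ is the indicator of $k\in\mathcal S_n$. The mask $S_{k,n}$ is a diagonal zero–one matrix with $M\ge1$ ones. The recursions of [1], [2] are
$$\begin{aligned}
\mathbf u_{k,n}&=\mathbf w_{k,n}+a_{k,n}S_{k,n}(\mathbf w_n-\mathbf w_{k,n}),\\
\mathbf w_{k,n+1}&=\mathbf u_{k,n}+\mu\mathbf x_{k,n}(y_{k,n}-\mathbf x_{k,n}^\top\mathbf u_{k,n}),\\
\mathbf w_{n+1}&=\mathbf w_n+\frac1m\sum_{k\in\mathcal S_n}S_{k,n+1}(\mathbf w_{k,n+1}-\mathbf w_n).
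\end{aligned}\tag{1}$$
The mask $S_{k,n+1}$ governs both an upload and the next download. We keep this dependence throughout. We write $p=M/D$, $\bar p=1-p$, and $\rho=m/K$. Full sharing, $M=D$, is the Online-Fed algorithm.

### C. Model-Poisoning Attacks

We use the attack of [1]. In the last line of (1), each client $k$ in a set $\mathcal S_B$ replaces $\mathbf w_{k,n+1}$ with $\mathbf w_{k,n+1}+\tau_{k,n}\boldsymbol\delta_{k,n+1}$. Here $\tau_{k,n}$ is Bernoulli with mean $p_a$, and $\boldsymbol\delta_{k,n+1}\sim\mathcal N(0,\sigma_B^2I)$. We assume $|\mathcal S_B|\,p_a\sigma_B^2>0$.

## III. Performance Analysis

All our results use the following assumptions.

**A1:** The inputs are independent across clients and iterations. The input law of client $k$ does not depend on $n$, and $R_k=\mathbb E[\mathbf x_{k,n}\mathbf x_{k,n}^\top]\succ0$. Moreover, $\mu\|\mathbf x_{k,n}\|^2\le\gamma<2$.

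**A2:** Each client's observation noise is identically distributed over time and has moments of all orders. The noise and attack variables are independent of one another and of everything else.

**A3:** The masks and the scheduled sets are uniformly distributed, mutually independent, and independent of the inputs.

We observe the errors just before the upload. Let
$$v=\mathbf w_n-\mathbf w^\star,\quad w_k=\mathbf w_{k,n+1}-\mathbf w^\star,\quad \Delta_k=w_k-v,\quad T=\mathcal S_n,$$
and $z=(v,w_1,\dots,w_K)$. Primes denote the next iteration. Put $S_k=S_{k,n+1}$, $a_k=a_{k,n+1}$, and $G_k=I-\mu\mathbf x_{k,n+1}\mathbf x_{k,n+1}^\top$. Without noise or attack,
$$v'=v+\frac1m\sum_{k\in T}S_k\Delta_k,\qquad u_k=w_k+a_kS_k(v'-w_k),\qquad w_k'=G_ku_k.\tag{2}$$
Thus $(z,T)$ is a Markov chain that is linear in $z$. Noise and attack add to $z'$ a vector whose norm is at most a constant times
$$\sum_k\big(|\nu_{k,n+1}|+\|\boldsymbol\delta_{k,n+1}\|\big).\tag{3}$$
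By A1,
$$\|G_k\|\le1,\qquad \mathbb E\|G_ku\|^2\le(1-\vartheta)\|u\|^2,\qquad \vartheta=\mu(2-\gamma)\min_k\lambda_{\min}(R_k).\tag{4}$$

The steady-state server error $v_\infty$ is the sum of the propagated additive terms from the infinite past. Its *tail index* is
$$\alpha=\sup\{q:\mathbb E\|v_\infty\|^q<\infty\}.$$
A bound $\mathbb P(\|v_\infty\|>t)=O(t^{-q})$ holds for every $q<\alpha$ and fails for every $q>\alpha$.

*Remark 1:* Online-Fed has $\alpha=\infty$. Its server error is multiplied at each iteration by an average of matrices $G_k$. By (4), a product of such averages has norm at most one and an exponentially decaying second moment. All its higher moments therefore decay exponentially. Since (3) is independent of these products, Minkowski's inequality bounds every moment of $v_\infty$.

### A. Mean-Square Convergence

We first reduce the problem to (2). The *impulse response* is the error trajectory that starts from zero when all noise and perturbation signals vanish, except that the first entry of one Byzantine signal $\boldsymbol\delta_{k,n}$ equals one. With positive probability it starts with $v=e_1/m$, where $e_j$ is the $j$th unit vector. It then follows (2).

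**Lemma 1.** Let $M<D$.

(a) The series defining $v_\infty$ converges in mean square.

(b) If $q_0>2$ and $\sup_n\mathbb E\|z_n\|^{q_0}<\infty$ from every initial state of (2), then $\alpha\ge q_0$.

(c) If $1\le q<\alpha$, the impulse response satisfies $\sup_n\mathbb E\|v_n\|^q<\infty$.

*Proof.* Let $\pi_0=m\bar p(1-1/K)$ and
$$V=\pi_0\|v\|^2+\sum_{k\in T}\|w_k\|^2+\bar p\sum_{k\notin T}\|w_k\|^2.\tag{5}$$
Consider one entry of all the vectors, with mask entries $s_k$. Then
$$\mathbb Ev'=v+\frac pm\sum_{k\in T}\Delta_k,\qquad \operatorname{Cov}(s_k,v')=\frac{p\bar p}{m}\,\Delta_k\mathbf 1_{k\in T}.\tag{6}$$
In passing from $(v,w,T)$ to $(v',u,T')$, the linear form with the weights of (5) therefore changes in mean by
$$p\left(\frac{\pi_0+mp}{m}+\frac{\bar p}K-1\right)\sum_{k\in T}\Delta_k=0.$$

Each entry of $v'$ or $u_k$ is a convex combination of old entries. Its square is at most the same combination of their squares. Let $U_k$ be the resulting bound on $\|u_k\|^2$. Applying the last identity to the squares and then using (4) gives
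$$\mathbb EV'\le V-\vartheta\bar p\sum_k\mathbb EU_k.$$
Every squared entry of $z$ has a positive coefficient in the sum. Indeed, a client can keep any entry, and a server entry can survive the upload and reach a client because $K\ge2$. Thus $\mathbb EV_n$ decays exponentially. Since (3) is independent of the matrices in (2), Minkowski's inequality proves (a).

Under the hypothesis of (b), interpolation gives exponential decay in $L^q$ for $2<q<q_0$. The same summation proves (b).

For (c), write $v_\infty=\delta v_n+R$, where $\delta$ is the relevant Gaussian entry $n$ iterations earlier. It is independent of $(v_n,R)$. Symmetry and convexity give $\mathbb E\|v_\infty\|^q\ge\mathbb E|\delta|^q\,\mathbb E\|v_n\|^q$. ∎

### B. Higher-Order Moments

**Theorem 1.** There is an absolute constant $c>0$ such that, under A1–A3 with $M\le D/2$,
$$\alpha\ge\max\{2,\,cm^{2/3}\}.$$

By Lemma 1(a), we may assume that $m$ exceeds an absolute constant $m_0$. Let $A=m^{1/3}$ and $\lambda=\kappa/A$, where $\kappa>0$ is a small absolute constant fixed before $m_0$. We use Huber's function [12],
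$$H(w)=\begin{cases}\|w\|^2,&\|w\|\le7,\\ 14\|w\|-49,&\|w\|>7,\end{cases}$$
to define the symmetric convex body
$$\mathcal K=\Big\{z:\ \|v\|\le1,\quad \sum_kH(w_k)\le m,\quad \max_k\|w_k\|\le A\Big\}.$$
With $\tilde m=m-\rho\bar p$ and $g_0=1+\lambda\bar p\|v\|^2$, define
$$Z=g_0^{\tilde m/\bar p}\prod_{k=1}^Kg_k,\qquad
g_k=\begin{cases}1+\lambda\big(H(w_k)-p\|v\|^2\big),&k\in T,\\ 1+\lambda H(\sqrt{\bar p}\,w_k),&k\notin T.\end{cases}$$
We prove the next two lemmas in Appendices A and B.

**Lemma 2.** If $z\in\mathcal K$ and $Q=\sum_{k\in T}\|\Delta_k\|^2$, then $z'\in10\mathcal K$ and $\mathbb EZ'\le Z\exp(-\lambda^2pQ)$.

**Lemma 3.** If $z_0\in\mathcal K/12$, the probability that (2) ever leaves $\mathcal K$ is at most $\exp(-c_1m^{2/3})$, where $c_1>0$ is absolute.

*Proof of Theorem 1.* Let $N$ be the norm with unit ball $\mathcal K$. By linearity and Lemma 3, the probability that $N(z_n)$ ever exceeds $12N(z_0)$ is at most $\exp(-c_1m^{2/3})$. At the first such time, $N(z_n)\le120N(z_0)$ by Lemma 2. The strong Markov property gives
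$$\mathbb P\Big(\sup_nN(z_n)>120^iN(z_0)\Big)\le\exp(-i\,c_1m^{2/3}),\qquad i=1,2,\dots$$
Hence Lemma 1(b) applies with $q_0=c_1m^{2/3}/(2\ln120)$. ∎

## IV. Worst-Case Examples

### A. Tightness of the Exponent

**Theorem 2.** Let $2\le m\le K/2$, $M\le D/2$, and $\mu>0$, and assume A2–A3. There are inputs satisfying A1 with $\gamma=2\rho p$ for which $\alpha\le CK^{2/3}$, where $C$ is absolute.

*Proof.* Put $r=\rho p\le1/4$, $\eta=K^{-1/3}/5000$, and $\varepsilon=r\eta^2/4$. Define the *ideal inputs*
$$\mathbf x_1=\sqrt{r/\mu}\,(e_1-\eta e_2),\qquad \mathbf x_2=\sqrt{r/\mu}\,(e_2-\eta e_1),\qquad \mathbf x_k=0\quad(k\ge3).$$
A *weak input* is $\sqrt{\varepsilon/\mu}\,e_J$ with $J$ uniform on $\{1,\dots,D\}$. Clients $k\ge3$ always receive weak inputs. Clients 1 and 2 receive their ideal input with probability $1-\varepsilon$ and a weak input otherwise. Then A1 holds.

Every $G_k$ is entrywise nonnegative, with diagonal entries at least $1/2$. Hence (2) preserves nonnegativity, and the impulse response is nonnegative.

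We now change the law of the masks. Under $\mathbb P^*$, whenever client $i\in\{1,2\}$ belongs to $T'$, its mask $S_i$ is uniform among those that omit entry $3-i$. All else is unchanged. The likelihood ratio of one step is $\bar p^{-|T'\cap\{1,2\}|}\le1+3p|T'\cap\{1,2\}|$. Thus the $n$-step ratio $\Lambda$ satisfies $\mathbb E^*\Lambda\le e^{6rn}$.

Appendix C constructs a linear form $L$ in $z$, with nonnegative coefficients depending on $T$, that is positive on nonnegative states with $v=e_1/m$. For the ideal inputs and $z\ge0$, it satisfies
$$\mathbb E^*L'\ge(1+r\eta^2)L.\tag{7}$$
For the actual inputs, $\mathbb EG_k$ is entrywise at least $1-\varepsilon$ times its ideal value. Hence
$$\mathbb E^*L_n\ge\big((1-\varepsilon)(1+r\eta^2)\big)^nL_0\ge e^{r\eta^2n/2}L_0.$$
For $q\ge2$, Hölder's and Jensen's inequalities give
$$(\mathbb E^*L_n)^q\le\mathbb EL_n^q\,\big(\mathbb E^*\Lambda^{1/(q-1)}\big)^{q-1}\le e^{6rn}\,\mathbb EL_n^q.$$
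So the impulse response has $\mathbb EL_n^q\to\infty$ whenever $q>12/\eta^2$.

This growth reaches the server. With probability $\rho\bar pp$, client $k$ is scheduled next, does not download entry $j$, and then uploads it. The server's entry $j$ is then at least $1/(2m)$ times that client's former entry. Bounded $q$th moments at the server would thus bound $\mathbb EL_n^q$. Lemma 1(c) yields $\alpha\le12/\eta^2$. ∎

*Remark 2:* The following heuristic explains the exponent. A client can accumulate an error $A$ times that of the server through about $A^2$ downloads, provided the entry that stores it is not overwritten. This has probability $e^{-\Theta(A^2)}$. About $K/A$ uploads of that entry then double the network's error, at a further cost of $e^{-\Theta(K/A)}$. The two costs balance at $A=K^{1/3}$.

### B. Ordinary Bounded Inputs

The loss of moments also occurs for inputs such as truncated white Gaussian vectors, however small the stepsize.

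**Corollary 1.** Assume A1–A3, $2\le m\le K/2$, $M\le D/2$, and $D\ge3$. If every client's input support contains a neighborhood of the origin, then $\alpha<\infty$.

*Proof.* For a large fixed $\ell$, each ideal matrix $G_k$ is the $\ell$th power of a matrix generated by an input in the given support. Since $D-M\ge2$, some masks omit both entries 1 and 2. We can therefore reproduce one ideal iteration by $\ell$ iterations. The last $\ell-1$ of them use such masks and keep the same scheduled set.

Combine this with (7) and the last paragraph of the preceding proof. For each $n$, we obtain a sequence of $O(n)$ masks and schedules, and inputs in the supports, for which a server entry $f$ of the impulse response is at least $c_2(1+r\eta^2)^n$. This sequence of masks and schedules has probability at least $c_3^n$. The constants here may depend on the instance, but not on $n$.

Fix the sequence. Then $f$ is a polynomial of degree at most two in each of $O(n)$ independent input vectors. On the finite-dimensional space of quadratic polynomials, the $L^q$ norm increases to the supremum norm on the support. By Dini's theorem, the convergence is uniform on the unit sphere. So, for any $\xi>0$ and all large $q$, the supremum norm is at most $1+\xi$ times the $L^q$ norm. Applying this to one input at a time gives
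$$\mathbb E|f|^q\ge c_3^n\Big[c_2(1+r\eta^2)^n(1+\xi)^{-O(n)}\Big]^q.$$
This diverges if we first choose $\xi$ small and then $q$ large. Lemma 1(c) completes the proof. ∎

### C. One Scheduled Client

**Theorem 3.** Assume A1–A3 with $m=1$ and $M<D$, and let all inputs be uniform on the sphere of radius $\sqrt{\gamma/\mu}$. Then $\alpha\to2$ as $\gamma\uparrow2$. Yet, without observation noise, $\mathbb E\|v_\infty\|^2$ is at most $p+\gamma(2-\gamma)/D$ times its value under Online-Fed.

*Proof.* For $m=1$, communication only copies entries, so it preserves $\mathbb EV$ by the proof of Lemma 1. At $\gamma=2$, each $G_k$ is a reflection. Hence $V_n$ is then a martingale under (2).

We claim that, at $\gamma=2$, $V_2$ is nonconstant from every $z_0\ne0$. With positive probability, the next scheduled client $k$ has $u_k\ne0$. The law of $w_k'$ then has a whole sphere as its support. So, with positive probability,
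$$(w'_{k,1})^2-(v'_1)^2\ne(w'_{k,2})^2-(v'_2)^2,$$
where the subscripts 1 and 2 denote entries. If $k$ is scheduled again, its download returns its own values. Two masks that differ by exchanging entries 1 and 2 then give different values of $V_2$. This proves the claim.

Fix $q>2$. By strict convexity, $\mathbb EV_2^{q/2}>1$ whenever $V_0=1$. By continuity and compactness, there is $\beta>1$ such that $\mathbb EV_2^{q/2}\ge\beta V_0^{q/2}$ for all initial states and all $\gamma$ close enough to $2$. Thus $\mathbb EV_{2n}^{q/2}\to\infty$.

Any server entry can survive two iterations. Any client can be scheduled and keep a given entry, after which its update and upload pass on average a fraction $p(1-\vartheta)$ of its squared norm to the server. Here $\vartheta=\gamma(2-\gamma)/D\le1/2$. Hence $\mathbb E[\|v_{n+2}\|^2\mid z_n,T_n]\ge c_4V_n$ for some $c_4>0$. Jensen's inequality and Lemma 1 give $2\le\alpha\le q$.

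For the last assertion, note that the second relation in (4) is an equality for these inputs. Each iteration, the attack adds $J=|\mathcal S_B|p_a\sigma_B^2M/K$ to $\mathbb E\|v\|^2$. After the download, it has added
$$J\big[\pi_0+1/K+p(1-1/K)\big]=J$$
to $\mathbb EV$. In steady state, this equals the loss in the local updates. The scheduled client's mean squared error $s$ therefore satisfies $\vartheta s\le J$. Moreover, $\mathbb E\|v_\infty\|^2=\bar p\,\mathbb E\|v_\infty\|^2+ps+J$, so
$$\mathbb E\|v_\infty\|^2\le\frac J\vartheta+\frac Jp=(p+\vartheta)\frac J{p\vartheta}.$$
Online-Fed has injection $J/p$ and contraction factor $1-\vartheta$, so its value is $J/(p\vartheta)$. ∎

## V. Discussion

Partial sharing can improve the second moment while destroying higher moments that full sharing retains. The bounds on $\alpha$ do not depend on the strength or probability of the attack. The attack supplies the excitation, and the recombination of entries amplifies it. The number of guaranteed moments is governed by the number of scheduled clients. For $M\le D/2$, securing the $q$th moment over all networks and inputs satisfying A1–A3 requires $m$ of order $q^{3/2}$, and that order suffices.

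Our constants are not optimized and are far apart, so Theorems 1 and 2 give orders of growth rather than numerical design rules. The two bounds match when $m$ is proportional to $K$ and $m\le K/2$. We do not determine the order for a given $K\gg m\ge2$, or for $m>K/2$. Theorem 1 does not cover $M>D/2$, and none of our results cover round-robin masks.

## VI. Conclusion

We studied the moments of the PSO-Fed error under Gaussian model poisoning, with independent bounded inputs and uniformly random selection and scheduling. When at most half of the entries are shared, the worst-case tail index over all networks with $m$ scheduled clients is $\Theta(m^{2/3})$. For $m=1$ it equals $2$, so in that case the mean-square guarantee extends to no higher moment in general.

## Appendix A: Evaluation of the Drift of $Z$

Here $C$ denotes absolute constants that do not depend on $\kappa$. The function $H$ is convex and $14$-Lipschitz, and $H(w)\ge2\|w\|-1$. As a function of $\|w\|^2$, it is concave and increasing with slope at most one. Hence, for $k\in T'$,
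$$H(u_k)\le H((I-S_k)w_k)+\|S_kv'\|^2,\qquad \mathbb EH((I-S_k)w_k)\le H(\sqrt{\bar p}\,w_k).\tag{8}$$
Let $d=\frac1m\sum_{k\in T}|\Delta_k|$, with entrywise absolute values, and let $\bar d=\frac1m\sum_{k\in T}\|\Delta_k\|$. For $z\in\mathcal K$,
$$|v'-v|\le d,\qquad \|d\|\le\bar d\le2,\qquad m\bar d^{\,2}\le Q.$$
Thus $\|v'\|\le3$, $\|w_k'\|\le\|u_k\|\le A+3$, and $\sum_kH(w'_k)\le10m$. By convexity, $z'\in10\mathcal K$. For $\kappa\le10^{-4}$, all of $g_0,\dots,g_K$ lie in $[0.99,1.01]$ before and after the step.

*Step 1: Reduction.* Since $Z$ increases with each $\|w_k\|$, we may evaluate $Z'$ at $u_k$ instead of $w_k'$. For $k\notin T\cup T'$, we have $g_k'=g_k$. For $k\in T'\setminus T$, the mask $S_k$ occurs only in $g_k'$, whose average over $S_k$ is at most $g_k$ by (8). Using $1+t\le e^t$ for the other factors gives $\mathbb EZ'/Z\le\mathbb Ee^X$, where
$$X=\frac{\lambda\tilde m}{g_0}\big(\|v'\|^2-\|v\|^2\big)+\sum_{k\in T}\frac{g_k'-g_k}{g_k}.$$

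*Step 2: Fluctuation.* Fix $T'$, and replace one mask $S_l$, $l\in T$, by an independent copy $\hat S_l$. This changes $v'$ by $(\hat S_l-S_l)\Delta_l/m$. For $k\in T'$, we have $u_k=w_k-S_k\Delta_k+S_k(v'-v)$. Hence $X$ changes by at most
$$C\lambda\big(\|(\hat S_l-S_l)\Delta_l\|+\|(\hat S_l-S_l)d\|\big).$$
This is at most one for small $\kappa$, and its mean square is at most $C\lambda^2p(\|\Delta_l\|^2+\|d\|^2)$. The same two bounds hold for the martingale increments obtained by revealing the masks one at a time. The standard exponential martingale argument (cf. [13]), using $e^t\le1+t+t^2$ for $|t|\le1$, gives
$$\mathbb E[e^X\mid T']\le\exp\big(\mathbb E[X\mid T']+C\lambda^2pQ\big).\tag{9}$$

*Step 3: Mean.* Direct calculation gives
$$\mathbb E\|v'\|^2-\|v\|^2\le\frac{2p}m\sum_{k\in T}\langle v,\Delta_k\rangle+p^2\bar d^{\,2}+\frac{pQ}{m^2}.$$
For $k\in T$, (8) gives $\mathbb E[g_k'\mid T']-g_k\le\lambda(a_k\chi_k-t_k)$, where
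$$t_k=H(w_k)-H(\sqrt{\bar p}\,w_k)-p\|v\|^2,$$
$$\chi_k=\mathbb E\|S_kv'\|^2-p\,\mathbb E\|v'\|^2=\frac{p\bar p}m\Big\langle\Delta_k,\ 2v+\frac{\Delta_k}m+\frac{2p}m\sum_{l\in T\setminus\{k\}}\Delta_l\Big\rangle.$$
Consequently,
$$\Big|\chi_k-\frac{2p\bar p}m\langle v,\Delta_k\rangle\Big|\le\frac{p\bar d\,\|\Delta_k\|}m,\qquad |\chi_k|\le\frac{4p\|\Delta_k\|}m.$$

We also have $|t_k|\le Cp\|\Delta_k\|$. Indeed, $t_k=p(\|w_k\|^2-\|v\|^2)$ if $\|w_k\|\le7$, and $|t_k|\le p(14\|w_k\|+1)$ otherwise. Furthermore, $|g_k-g_0|=\lambda|H(w_k)-H(v)|\le14\lambda\|\Delta_k\|$. So replacing each denominator $g_k$ by $g_0$ costs at most $C\lambda^2pQ$ in total.

Now use $\tilde m+\rho\bar p=m$, and take $m_0$ large enough that $1/m\le\lambda$. We obtain
$$\mathbb E[X\mid T']\le Y-\frac\lambda{g_0}B+C\lambda^2pQ,\tag{10}$$
where
$$Y=\frac\lambda{g_0}\sum_{k\in T}(a_k-\rho)\chi_k,\qquad B=\sum_{k\in T}\big(t_k-2p\langle v,\Delta_k\rangle\big)-mp^2\bar d^{\,2}.$$
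The variable $Y$ has mean zero and $|Y|\le4\lambda p\bar d\le1$. Hence $\mathbb Ee^Y\le\exp(C\lambda^2pQ)$.

*Step 4: Dissipation.* Call $k\in T$ small if $\|w_k\|\le7$, and large otherwise. For small $k$, we have $t_k-2p\langle v,\Delta_k\rangle=p\|\Delta_k\|^2$. For large $k$, concavity gives $H(w_k)-H(\sqrt{\bar p}\,w_k)\ge7p\|w_k\|$, so
$$t_k-2p\langle v,\Delta_k\rangle\ge5p\|w_k\|\ge4p\|\Delta_k\|.$$
Put
$$\Gamma=\sum_{\text{small}}\|\Delta_k\|^2+4\sum_{\text{large}}\|\Delta_k\|.$$
Split $\bar d=d_s+d_l$ into its small and large parts. Then $\bar d^{\,2}\le d_s^2+2\bar d\,d_l$, so $m\bar d^{\,2}\le\Gamma$ by the Cauchy–Schwarz inequality. Also, $\Gamma\ge Q/A$ because $\|\Delta_k\|\le2A$. Therefore $B\ge p\bar p\,\Gamma\ge pQ/(2A)$.

Combining this with (9) and (10) yields
$$\ln\frac{\mathbb EZ'}Z\le-\Big(\frac1{4\kappa}-C\Big)\lambda^2pQ.$$
Choosing $\kappa$ small proves Lemma 2. ∎

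## Appendix B: Evaluation of the Exit Probability

Let $n_*$ be the first exit time from $\mathcal K$, and let $W=m\|v\|^2+\sum_kH(w_k)$. We use $\ln(1+t)\ge t-0.01|t|$ for $|t|\le0.01$, together with $H(\sqrt{\bar p}\,w)\ge H(w)/2$, $p\le1/2$, and $\tilde m\ge m-1$. Up to and including time $n_*$, these give
$$\lambda W/3\le\ln Z\le\lambda W.\tag{11}$$

*The first two constraints.* Initially $W_0\le m/6$. Violating either of the first two constraints of $\mathcal K$ forces $W>m$. By Lemma 2 and the maximal inequality for nonnegative supermartingales, such an exit has probability at most
$$e^{-\lambda m/6}=e^{-\kappa m^{2/3}/6}.$$
Lemma 2, Jensen's inequality, and (11) also give
$$p\,\mathbb E\sum_{n<n_*}Q_n\le\lambda^{-2}\ln Z_0\le m/\lambda.\tag{12}$$

*The third constraint.* Let $\theta=\frac19\ln\frac32$ and $\psi(t)=\exp(\theta\max\{t-13,0\})$. Fix $z\in\mathcal K$ and $k\in T'$, and write $\omega=\|w_k\|^2$. Then $\|w'_k\|^2\le\omega_1+\omega_2$, where
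$$\omega_1=\|(I-S_k)w_k\|^2\in[0,\omega],\qquad \omega_2=\|S_k(|v|+d)\|^2\in[0,9].$$
Their means are $\bar p\omega$ and at most $9p$. By convexity, $\mathbb E\psi(\omega_1)\le\bar p\psi(\omega)+p$ and $\mathbb Ee^{\theta\omega_2}\le1+p/2$. Since $\psi(\omega_1+\omega_2)\le\psi(\omega_1)+\psi(\omega)(e^{\theta\omega_2}-1)$, we obtain
$$\mathbb E\psi(\|w_k'\|^2)\le\psi(\omega)+p\,\mathbf 1_{\omega>4}.\tag{13}$$
The indicator is justified because both values of $\psi$ equal one when $\omega\le4$. The norms of unscheduled clients do not increase.

We next count the pairs $(k,n)$ with $n<n_*$, $k\in T_{n+1}$, and $\|w_k\|^2>4$ at time $n$. Charge such a pair to the last time $t\in[0,n]$ with $k\in T_t$, or to client $k$'s initial state if there is none. For each client, distinct pairs receive distinct charges. At a charged time, $\|w_k\|^2>4$ and hence $\|\Delta_k\|\ge1$. At most $m$ clients start with $\|w_k\|^2>4$. So the number of pairs is at most $m+\sum_{n<n_*}Q_n$.

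Let $\Psi=\sum_k(\psi(\|w_k\|^2)-1)$. Then $\Psi_0\le me^{\theta A^2/144}$. By (12) and (13), for every $n$,
$$\mathbb E\Psi_{\min\{n,n_*\}}\le me^{\theta A^2/144}+m+m/\lambda.$$
Violating the third constraint forces $\Psi\ge e^{\theta(A^2-13)}-1$. For large $m_0$, such an exit therefore has probability at most $e^{-\theta m^{2/3}/2}$. Adding the two exit probabilities proves Lemma 3. ∎

## Appendix C: Evaluation of the Drift of $L$

We work under $\mathbb P^*$ with the ideal inputs and $z\ge0$. For $i\in\{1,2\}$, let $f_i$ be entry $i$ of $w_i$, and let $h_i$ be its entry $3-i$, which is never overwritten.

Fix $j\in\{1,2\}$, and let $v$, $w_k$, $s_k$ now denote $j$th entries. Put $p_k=\mathbb P^*(s_k=1)$. Then
$$p_k=p\quad(k\ge3),\qquad p_{3-j}=(1-\rho)p\ge p/2,\qquad p\le p_j\le3p/2,$$
because $p\le M/(D-1)\le2p$. Define
$$\bar v_j=\mathbb E^*v'=\frac1m\sum_{k\in T}\big((1-p_k)v+p_kw_k\big).$$
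We need three comparisons:
$$v\le4\bar v_j,\qquad \mathbb E^*[v'\mid T']\le4\bar v_j,\qquad \mathbb E^*[v'\mid a_j=s_j=1]\ge\bar v_j/4.\tag{14}$$
The first two follow from $1-p_k\ge1/4$ and $\mathbb P^*(s_k=1\mid T')\le2p_k$. Under the conditioning in the third, each $s_k$ with $k\ne j$ has mean in $[p_k,1/2]$. So the coefficient of $v$ is at least $(m-1)/(2m)\ge1/4$, and no coefficient of a $w_k$ decreases.

*The network.* Let $b=(1-\eta^2)\bar p$ and $P_j=m\bar v_j+b\sum_{k\ge3}w_k$. With $c_k=p-(p+b)s_k$,
$$\mathbb E^*P_j'-P_j=\sum_{k\ge3}\mathbb E^*\big[a_kc_k(w_k-v')\big]+\sum_{k=1}^2p_k\,\mathbb E^*\big[a_k(w_k'-v')\big].$$
Given $T'$, the masks are independent. For $k\ge3$, the variable $c_k$ then has mean $\eta^2p\bar p$, and its covariance with $-v'$ is at least $-pv\mathbf 1_{k\in T}/m$, as in (6). Since $pm=rK$, the first sum is at least
$$r\eta^2b\sum_{k\ge3}w_k-r\eta^2K\bar v_j-4r\bar v_j.$$
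Client $3-j$ has $w'_{3-j}\ge(1-r\eta^2)h_{3-j}$. By (14), the second sum is thus at least $rh_{3-j}/4-12r\bar v_j$. Hence
$$\mathbb E^*P_j'-P_j\ge r\Big[\eta^2b\sum_{k\ge3}w_k+\frac{h_{3-j}}4-(\eta^2K+16)\bar v_j\Big].\tag{15}$$

*Client $j$.* Let $F_j=h_j+\eta f_j/8$. The download and the ideal local update give
$$F_j'=\Big(1-\frac78r\eta^2\Big)h_j+\frac\eta8(1+7r)\big[(1-a_js_j)f_j+a_js_jv'\big].$$
Here $r\le\mathbb E^*[a_js_j]\le2r$, and $(1+7r)(1-2r)\ge1+r$ for $r\le1/4$. By (14),
$$\mathbb E^*F_j'-F_j\ge r\Big[-\eta^2h_j+\frac{\eta f_j}8+\frac{\eta\bar v_j}{32}\Big].\tag{16}$$

*Combination.* Define
$$L=P_1+P_2+\frac{F_1+F_2}{8\eta^2}.$$
By (15) and (16),
$$\mathbb E^*L'-(1+r\eta^2)L\ge r\Big(\frac1{256\eta}-\eta^2(K+m)-16\Big)(\bar v_1+\bar v_2).$$
The right-hand side is nonnegative for $\eta=K^{-1/3}/5000$. This proves (7). ∎
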